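\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.05in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\allowdisplaybreaks

\title{On Testing the Changes-in-Changes Assumption with Covariates:\\ Sharp Rates and Undetectable Violations}
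\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Changes-in-changes (CiC) identifies treatment effects under a distributional bridge assumption, which can be checked on two pre-treatment periods. We determine how small a violation such a placebo test can detect when the assumption is conditional on covariates. Violations are measured by the root mean square bias of the conditional counterfactual distribution function. Let $s\ge1$ be the H\"older smoothness of the curve relating treated to control ranks; latent positivity alone gives $s=1$. With $N$ strata, each containing $m$ treated and $m$ control units, the minimax separation rate is
\[
m^{-1/2}N^{-1/4}+\{m\min(m,\log eN)\}^{-s/2}
\]
for all $N$ and $m$. A rank test with guaranteed finite-sample level attains it. For fixed $m$, no number of strata gives uniform power against violations of size $cm^{-s}$. With $p$ continuous covariates, densities bounded above and (for controls) below, and distribution functions of smoothness $s$ in the outcome and $L^q$-smoothness $\alpha$ in the covariates ($4\le q<\infty$), the rate is
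\[
n^{-2\alpha/(4\alpha+p)}+(n\log n)^{-s\alpha/(2\alpha+p)},
\]
provided $s=1$ or $\alpha>p/4$. In both designs the first term is the classical rate for a linear restriction such as parallel trends. The second is the cost of not knowing the conditional ranks. We also obtain the minimax rate for the average treatment effect on the treated with many strata, for bounded outcomes under a lower bound on the control densities.
\end{abstract}

\section{Introduction}

What does a researcher learn when a placebo test fails to reject? In difference-in-differences (DiD) studies, a check on pre-treatment periods is usually the main evidence for the identifying assumption. That evidence is only as strong as the power of the check \citep{roth2022}. Conditional parallel trends is a linear restriction on regression functions, so the best attainable power follows from classical nonparametric testing theory.

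The changes-in-changes (CiC) model of \citet{athey2006} replaces parallel trends by a restriction that does not depend on the scale of the outcome. \citet{sun2025} derive this restriction from a \emph{distributional bridge}, which allows an unmeasured confounder of any dimension, and they construct efficient estimators that adjust for covariates nonparametrically. Their study of mass shootings adjusts for several continuous county characteristics and for a categorical variable with fifty levels. They note that pre-treatment periods could be used to test the bridge, and leave the construction of a test open.

The problem differs from testing parallel trends because the bridge is a statement about conditional \emph{ranks}. A unit's rank can only be learned from other units with similar covariates. Errors in local means average out over covariate values. Errors in local ranks blur the comparison between periods, and we show that only part of the blur can be removed. Each design has a finest rank frequency $K$ that any procedure can resolve.

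Our first contribution solves the testing problem for a categorical covariate with $N$ levels and $m$ units of each group per level (Theorem~\ref{thm:strata}). Here $K=\{m\min(m,\log eN)\}^{1/2}$. If the curves relating treated to control ranks have smoothness $s\ge1$, the smallest detectable violation has order $m^{-1/2}N^{-1/4}+K^{-s}$. The optimal test keeps its level in finite samples, whatever the bridge, the confounder and the serial dependence. For fixed $m$ we construct a random null model and a random alternative that give \emph{exactly} the same distribution of the data for every $N$. The same construction yields the minimax rate for the average treatment effect on the treated (ATT), for bounded outcomes under a density lower bound (Theorem~\ref{thm:att}).

Our second contribution is the sharp rate for $p$ continuous covariates, including its logarithmic factor (Theorem~\ref{thm:cont}). It holds under the density bounds and Besov-type smoothness $\alpha$ of Assumption~\ref{as:cont} with finite integrability index, when $s=1$ or $\alpha>p/4$. Now $K=(n\log n)^{\alpha/(2\alpha+p)}$. For $\alpha>p/4$, the bridge can be tested at the classical rate if and only if
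\[
s\ \ge\ 1+\frac{p}{4\alpha+p}.
\]
At $s=1$, testing is only logarithmically easier than estimating an $\alpha$-smooth regression function. In both designs the undetectable violations survive averaging over covariates: they bias the marginal counterfactual distribution by an amount of order $K^{-s}$ (Corollary~\ref{cor:bias}).

\subsection{Related Literature}

\citet{athey2006} discuss overidentification tests for CiC, and \citet{melly2015} treat covariates and specification testing through linear quantile regression. The restriction we test is the distributional equi-confounding condition of \citet[Remark~2]{sun2025}, which goes back to \citet{sofer2016}. Among recent papers, \citet{chhor2026} weaken the conditions for normal inference with the empirical CiC estimator. \citet{hounyo2026} gives falsification tests for distributional pre-trend designs based on finitely many distribution functions, and \citet{wied2026} tests conditional distributional pre-trends at chosen covariate values. \citet{schindl2026} express CiC in L-moment coordinates in order to relax it; we use the underlying Legendre polynomials to obtain unbiased statistics. We know of no earlier minimax separation rate for the CiC restriction with nonparametric covariates.

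Our methods draw on three lines of work.
\begin{itemize}
\item \emph{Minimax testing.} The first term of each rate, and the random-sign argument for it, are classical \citep{ingster2003,guerre2002}. \citet{neykov2021} develop the corresponding theory for conditional independence.
\item \emph{Nonsmooth functionals.} The effective sample size $n\log n$ arises in estimating $L_r$ norms \citep{lepski1999}. \citet{han2020} made it sharp in Besov classes using priors with bounded moments, an idea we borrow. The resolution $\{m\min(m,\log N)\}^{1/2}$ appears in learning a population of binomial parameters \citep{tian2017,vinayak2019}. Those lower bounds do not transfer directly, because our null prior must satisfy an exact identity between curves at every covariate value. Our construction combines an even-versus-odd comparison, similar in spirit to that of \citet{rivkin2025} for trace reconstruction, with the band-limiting principle of \citet{widrow1956}.
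\item \emph{Bias correction.} Undersmoothing nuisance estimates on separate subsamples is used by \citet{newey2018}. We need a different bandwidth for each rank frequency, and unbiased estimates of nonlinear functions of the rank.
\end{itemize}

\section{Setting and Notation}

A unit is $W=(Y_0,Y_1,A,L)$, with real outcomes $Y_t$, group indicator $A\in\{0,1\}$ and covariates $L$. Except in Section~\ref{sec:att}, both periods precede treatment. We still call the group $A=1$ treated. The dependence between $Y_0$ and $Y_1$ is unrestricted.

Write $F_{X\mid V}$ and $Q_{X\mid V}$ for conditional distribution and quantile functions. Define the conditional rank and the \emph{confounding curve} by
\[
V_t=F_{Y_t\mid A=0,L}(Y_t),\qquad R_t(u,l)=\Pr(V_t\le u\mid A=1,L=l).
\]
We always assume that $V_t$ has no atoms given $(A,L)$. Then $V_t$ is uniform among controls, and $F_{Y_t\mid A=1,L}=R_t(F_{Y_t\mid A=0,L},L)$.

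The norm $\|\cdot\|_{C^s}$ is the maximum of the sup norms of the derivatives of order less than $\lceil s\rceil$ and the H\"older constant, of exponent $s-\lceil s\rceil+1$, of the last of them. Thus $s=1$ means Lipschitz. We fix $s\ge1$ and $M\ge4$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters of the model and on the error level $\varepsilon$.

\section{The Testable Restriction}

We first recall the model of \citet{sun2025}, written for two untreated periods. Proofs of all results are in Supplementary Material~\ref{app}.

\begin{assumption}[Distributional Bridge]\label{as:bridge}
There are a latent variable $U$, a constant $\delta_0>0$ and a function $\gamma(y,l)$, nondecreasing in $y$, such that:
\begin{enumerate}[label=(\alph*)]
\item $A\indep Y_t\mid L,U$, and $Y_t$ is continuously distributed given $(L,U)$, for $t=0,1$;
\item $\delta_0<\Pr(A=1\mid L,U)<1-\delta_0$;
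\item $\gamma(Y_0,L)$ and $Y_1$ have the same distribution given $(L,U)$.
\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:null}
\begin{enumerate}[label=(\alph*)]
\item Assumption~\ref{as:bridge}(a,b) implies that $R_t(\cdot,l)$ is $\delta_0^{-2}$-Lipschitz. Adding (c) gives $R_0=R_1$.
\item Suppose $R_0=R_1$, $\frac12\le\partial_uR_0\le\frac32$, $\Pr(A=1\mid L)=\frac12$ and $Y_0\indep Y_1\mid A,L$. Then Assumption~\ref{as:bridge} holds with a binary $U$.
\end{enumerate}
\end{lemma}

The equality in part (a) is due to \citet{sun2025}. CiC predicts that $Y_1$ has distribution function $R_0(F_{Y_1\mid A=0,L},L)$ among the treated, whereas the truth has $R_1$ in place of $R_0$. So $R_0-R_1$ is the bias of the CiC counterfactual distribution, and we measure a violation by
\[
\Delta^2=\E\int_0^1\{R_1(u,L)-R_0(u,L)\}^2\dd u .
\]
For a class $\mathcal P$ of laws, let
\[
\mathcal E(\mathcal P,x)=\inf_\varphi\Big\{\sup_{P\in\mathcal P:\,\Delta=0}\E_P\varphi+\sup_{P\in\mathcal P:\,\Delta\ge x}\E_P(1-\varphi)\Big\},
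\]
where the infimum is over all randomized tests and an empty supremum is zero. We call $\rho$ the \emph{separation rate} if for every $\varepsilon\in(0,1)$ there are $c,C>0$ with $\mathcal E(\mathcal P,C\rho)\le\varepsilon$ and $\mathcal E(\mathcal P,c\rho)\ge1-\varepsilon$. All null laws in our lower bounds satisfy Lemma~\ref{lem:null}(b). The rates are therefore unchanged if the null hypothesis is Assumption~\ref{as:bridge} itself.

The next example is the source of the second term in our rates.

\begin{example}[Even and Odd Shifts]\label{eg:parity}
Let $\kappa$ be either the logistic density or the density
\begin{equation}\label{eq:kappa}
\kappa(x)\ \propto\ \frac{\cosh 1-\cos x}{1+x^2},
\end{equation}
and let $\Phi$ be its distribution function. Put $\bar s=\lceil s\rceil$. For a frequency $\Omega\ge1$, a small amplitude $\eta\ge0$ and a shift $\zeta\in\R$, define
\[
\Phi_{\eta,\zeta}(x)=\Phi(x-\zeta)+\eta\,\Omega^{-s}\kappa(x-\zeta)^{\bar s}\sin(\Omega x).
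\]
Give the controls the distribution $\Phi_{0,\zeta}$ and the treated $\Phi_{\eta,\zeta}$. The confounding curve is then
\begin{equation}\label{eq:curve}
R(u)=u+\eta\,\Omega^{-s}\kappa(z)^{\bar s}\sin(\Omega z+\Omega\zeta),\qquad z=\Phi^{-1}(u).
\end{equation}
Take $\zeta=0$ in period $0$ and $\zeta=\pi j/\Omega$ in period $1$, where $j$ is an integer, and make the periods independent within each group. If $j$ is even, the bridge holds and is a location shift. If $j$ is odd, the bias of the CiC distribution function at $x$ is
\begin{equation}\label{eq:bias}
(R_0-R_1)\{\Phi(x-\zeta)\}=-2\eta\,\Omega^{-s}\kappa(x-\zeta)^{\bar s}\sin(\Omega x).
\end{equation}
\end{example}

A test must therefore recognize the parity of the shift. Fix a Schwartz probability density $\beta$ whose Fourier transform is supported in $[-\pi/2,\pi/2]$. For instance, normalize the square of the Fourier transform of a smooth even bump on $[-\pi/4,\pi/4]$. By Poisson summation, the weights $2\beta(j)$ sum to one over the even integers and also over the odd integers. We call these two distributions the \emph{even prior} and the \emph{odd prior}. Both have moments of all orders.

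\begin{lemma}[Parity Is Hidden]\label{lem:parity}
There is $\eta_0>0$ such that the following hold for all $\Omega\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For $0\le\eta\le\eta_0$, the curve \eqref{eq:curve} satisfies $\|R-\mathrm{id}\|_{C^s}\le C\eta\le\frac12$. For odd $j$, $\|R_1-R_0\|_{L^2}\ge c\eta\Omega^{-s}$.
\item Fix $\eta_i\in[0,\eta_0]$ and $\chi_i\in[0,1]$ for $i\le m'$. Given $j$, draw independent observations from $\Phi_{\eta_i,\chi_i\pi j/\Omega}$, $i\le m'$. The total variation distance between their joint laws under the even and odd priors is at most
\[
C\exp\{-c\min(\Omega,\Omega^2/m')\}.
\]
\item For the density \eqref{eq:kappa}, this distance is zero whenever $\Omega>2\bar s m'$.
\end{enumerate}
\end{lemma}

\section{Many Strata}

\begin{assumption}[Stratified Design]\label{as:strata}
The covariate takes $N$ values, which have equal weight in $\Delta$. From each stratum we observe $m$ control and $m$ treated units. All units are independent, and identically distributed within stratum and group. For all $t$ and $l$, $\|R_t(\cdot,l)\|_{C^s}\le M$.
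\end{assumption}

Call this class $\cS$. Different strata need have nothing in common. The derivative $\partial_uR_t$ is proportional to the odds of treatment at rank $u$. Hence $s=1$ is what latent positivity provides, and $s=2$ is a rank-scale version of the Lipschitz condition on the odds in \citet[Assumption~4]{sun2025}. Put
\[
K_{N,m}=\{m\min(m,\log eN)\}^{1/2},\qquad \rho_{N,m}=m^{-1/2}N^{-1/4}+K_{N,m}^{-s}.
\]

\subsection{An Optimal Rank Test}

A \emph{block} consists of $r$ controls and $r$ treated units from one stratum, observed in one period. Let $S_j$ be the fraction of its treated outcomes that lie below its $j$th smallest control outcome. Give $\R^r$ the inner product $\ip{x}{z}=r^{-1}\sum_jx_jz_j$. Let $P_k$ be the orthonormal Legendre polynomials on $[0,1]$. For $k<r$ define $z_k\in\R^r$ by
\[
P_k(u)=\sum_{j=1}^rz_k(j)\,b_j(u),\qquad b_j(u)=\binom{r-1}{j-1}u^{j-1}(1-u)^{r-j}.
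\]
As we show in the proof, $\ip{S}{z_k}$ is unbiased for the $k$th Legendre coefficient of the confounding curve.

\begin{algorithm}[Stratified Placebo Statistic]\label{alg:strata}
The inputs are a block size $r$ and a degree $k_*\le r/2$.
\begin{enumerate}
\item In each stratum form four blocks from disjoint units. Use period $0$ in blocks 1 and 3, and period $1$ in blocks 2 and 4.
\item In each block compute $\hat R=\sum_{k=0}^{k_*}\ip{S}{z_k}P_k$.
\item In stratum $l$ put $X_l=\hat R^{(2)}-\hat R^{(1)}$ and $X_l'=\hat R^{(4)}-\hat R^{(3)}$.
\item Return $T=N^{-1}\sum_l\int_0^1X_lX_l'\dd u$ and $\hat\Delta=\sqrt{\max(T,0)}$.
\end{enumerate}
\end{algorithm}

Given $\varepsilon\in(0,1)$, let $b=\lceil\log_2(1/\varepsilon)\rceil$, $r=\lfloor m/(4b)\rfloor$ and $k_*=\lfloor c_0K_{N,m}\rfloor$, with $c_0$ a small constant. Run Algorithm~\ref{alg:strata} on $b$ disjoint sets of units, and reject if all $b$ values of $T$ are positive. If $r=0$, do not reject, and put $\hat\Delta=0$.

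\begin{theorem}[Testing with Many Strata]\label{thm:strata}
For all $N,m\ge1$, the separation rate of $\cS$ is $\rho_{N,m}$. More precisely:
\begin{enumerate}[label=(\alph*)]
\item (Level) The test has level at most $\varepsilon$ at every law with $\Delta=0$, even without the bound on $\|R_t\|_{C^s}$.
\item (Power) Uniformly over $\cS$, $\E|\hat\Delta-\Delta|\le C\rho_{N,m}$, and the test has power at least $1-\varepsilon$ when $\Delta\ge C\rho_{N,m}$.
\item (Optimality) $\mathcal E(\cS,c\rho_{N,m})\ge1-\varepsilon$.
\item (Exact Undetectability) For each $m$ there are two priors on the law of a stratum, both respecting Assumption~\ref{as:strata}, with the following property. If strata are drawn independently, then $\Delta=0$ surely under the first prior and $\Delta\ge cm^{-s}$ surely under the second. Yet the data have the same distribution under both, for every $N$.
\end{enumerate}
\end{theorem}

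\begin{remark}
Under the null, the $N$ summands of $T$ are independent and symmetric. So the randomization test that flips their signs also has finite-sample level.
\end{remark}

\begin{remark}
For bounded outcomes and $m\ge2$, replace $X_l$ and $X_l'$ by the DiD contrasts in two halves of stratum $l$. Lemma~\ref{lem:quad} then shows that root mean square violations of parallel trends of order $m^{-1/2}N^{-1/4}$ are detected. Parallel trends can thus be checked to any accuracy with four units per stratum. By part (d), no bounded stratum size is enough for the bridge.
\end{remark}

\subsection{Estimating the Treatment Effect}\label{sec:att}

Now let period $1$ follow treatment. When the bridge holds for untreated potential outcomes, \citet[Theorem~1]{sun2025} identify the ATT as
\[
\theta=\E\{Y_1-Q_{Y_1\mid A=0,L}\circ F_{Y_0\mid A=0,L}(Y_0)\mid A=1\}.
\]
Let $\cS'$ consist of the laws in $\cS$ for which $Y_1\in[0,1]$ and the control density of $Y_1$ in stratum $l$ is at least $1/M_l$ on $[0,1]$, where $N^{-1}\sum_lM_l\le M$.

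\begin{theorem}[Minimax Rate for the ATT]\label{thm:att}
For all $N,m\ge1$,
\[
\inf_{\hat\theta}\sup_{P\in\cS'}\E_P|\hat\theta-\theta|\ \asymp\ (Nm)^{-1/2}+K_{N,m}^{-s}.
\]
\end{theorem}

For $s=1$, the parametric rate $(Nm)^{-1/2}$ is attainable only if $N$ is bounded. For $s=2$, it is attainable exactly when $m\gtrsim N/\log^2(eN)$. For bounded $m$, no estimator is uniformly consistent, whatever the value of $s$.

\section{Continuous Covariates}

We now observe $n$ independent copies of $W$, with $L\in[0,1]^p$ and $Y_t\in[0,1]$. Let $F_t(y,l)$ and $G_t(y,l)$ be the densities in $l$ of $\Pr(Y_t\le y,A=a,L\in\mathrm dl)$ for $a=0$ and $a=1$, respectively. For dyadic $h\le1$, let $\Pi_h$ be the $L^2$ projection in $l$ onto functions that are polynomials of degree at most $\lceil\alpha\rceil$ on each dyadic cube of side $h$. Its kernel $\Pi_h(l,l')$ is $O(h^{-p})$ and vanishes unless $l$ and $l'$ share a cube.

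\begin{assumption}[Continuous Design]\label{as:cont}
Let $\alpha>0$ and $4\le q\le\infty$. For $t=0,1$ and $H\in\{F_t,G_t\}$:
\begin{enumerate}[label=(\alph*)]
\item for every $l$, $\|H(\cdot,l)\|_{C^s}\le M$, $\partial_yF_t(\cdot,l)\ge1/M$ and $G_t(1,l)\ge1/M$;
\item for every dyadic $h$, $\big\|\sup_y|H(y,\cdot)-\Pi_hH(y,\cdot)|\big\|_{L^q}\le Mh^\alpha$.
\end{enumerate}
\end{assumption}

Call this class $\cC$. Part (b) is a Besov-type condition on distribution functions. Up to the value of $M$, it holds for every $q$ if $H(y,\cdot)$ is $\alpha$-H\"older uniformly in $y$. Our statistic uses only the order of the outcomes within each period. It therefore suffices that the assumption hold after some unknown increasing transformation in each period. Put
\[
K_n=(n\log n)^{\alpha/(2\alpha+p)},\qquad \rho_n=n^{-2\alpha/(4\alpha+p)}+K_n^{-s}.
\]

\subsection{A Debiased Multiscale Statistic}

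Fix $\Lambda$ larger than the bounds on $|F_t|$ and $|\Pi_hF_t|$ implied by Assumption~\ref{as:cont}. Let $\omega_k=\pi(k-\frac12)/\Lambda$ for $k\ge1$. For a pair $\Theta=(F,G)$ of functions of $y$, define
\[
c_k(\Theta)=\frac1{\omega_k}\int_0^1e^{\ii\omega_kF}\dd G .
\]
Let $\Theta_t=(F_t(\cdot,l),G_t(\cdot,l))$, $w_0(l)=F_t(1,l)$ and $w_1(l)=G_t(1,l)$. Parseval's identity gives, as verified in the proof,
\begin{equation}\label{eq:parseval}
\tilde\Delta^2:=\iint w_0w_1^2\,(R_1-R_0)^2\dd u\dd l=\frac1\Lambda\int\sum_{k\ge1}|c_k(\Theta_1)-c_k(\Theta_0)|^2\dd l .
\end{equation}
On $\cC$ we have $\tilde\Delta\asymp\Delta$, so it is enough to estimate $\tilde\Delta$.

Group the frequencies into bands $J\le k<2J$, where $J=1,2,4,\dots,J_*$ and $J_*$ is the largest power of two not exceeding $K_n$. Let $\bar h_J$ be the smallest dyadic $h$ with
\[
nh^p\ \ge\ C_1J^2/\log(2J),
\]
where $C_1$ is a large constant. Then $\bar h_{J_*}^\alpha\asymp1/K_n$. Choose a dyadic $h_\circ$ with $h_\circ^\alpha\asymp\rho_n$, taking $h_\circ=\bar h_{J_*}$ if $s=1$. Put $h_J=\max(h_\circ,\bar h_J)$. High frequencies need many neighbors to locate the rank, and hence a wide window. A linear correction at the fine bandwidth $h_\circ$ removes the leading bias of that window.

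\begin{algorithm}[Multiscale Placebo Statistic]\label{alg:cont}
Put $n'=n/12$.
\begin{enumerate}
\item Form six disjoint subsamples with independent Poisson$(n')$ sizes. If this needs more than $n$ units, return $\hat\Delta=0$.
\item Fix $t$, $l$ and $k$ in band $J$. At bandwidth $h$ give unit $i$ the weight $a_i=\Pi_h(l,L_i)/n'$, and define
\begin{gather*}
\hat F(y)=\sum_{A_i=0,\,Y_{t,i}\le y}a_i,\qquad
\hat G(y)=\sum_{A_i=1,\,Y_{t,i}\le y}a_i,\\
\hat E_k(y)=\prod_{A_i=0,\,Y_{t,i}\le y}(1+\ii\omega_ka_i).
\end{gather*}
Compute the two sums on subsample 1 at bandwidth $h_\circ$, and call them $\hat F^\circ,\hat G^\circ$. At bandwidth $h_J$, compute $\hat F,\hat G$ on subsample 2 and $\hat E_k$ on subsample 3.
\item Put
\[
\hat c_{k,t}(l)=\frac1{\omega_k}\int\hat E_k\dd\hat G^\circ+\ii\int\hat E_k\,(\hat F^\circ-\hat F)\dd\hat G,
\]
omitting the second term if $h_J=h_\circ$. Let $X_k=\hat c_{k,1}-\hat c_{k,0}$. Obtain $X_k'$ in the same way from subsamples 4--6.
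\item Return $\hat\Delta=\sqrt{\max(T,0)}$, where $T=\Lambda^{-1}\operatorname{Re}\int\sum_{k<2J_*}X_k\overline{X_k'}\dd l$.
\end{enumerate}
\end{algorithm}

\subsection{Asymptotic Properties}

\begin{theorem}[Testing with Continuous Covariates]\label{thm:cont}
Fix $\varepsilon\in(0,1)$. For all sufficiently large $n$:
\begin{enumerate}[label=(\alph*)]
\item (Upper Bound) If $s=1$ or $\alpha>p/4$, then $\sup_{\cC}\E|\hat\Delta-\tilde\Delta|\le C\rho_n$. Rejecting when $\hat\Delta>2C\rho_n/\varepsilon$ shows that $\mathcal E(\cC,C'\rho_n)\le\varepsilon$ for a constant $C'$.
\item (Lower Bound) If $q<\infty$, then $\mathcal E(\cC,c\rho_n)\ge1-\varepsilon$. If $q=\infty$, the same holds with $n^{-\xi}\rho_n$ in place of $c\rho_n$, for each fixed $\xi>0$.
\end{enumerate}
In particular, $\rho_n$ is the separation rate when $q<\infty$ and either $s=1$ or $\alpha>p/4$.
\end{theorem}

One might hope that violations too fine to be detected would cancel in a marginal estimand. They need not, because the sign in \eqref{eq:bias} is the same for every odd shift. Let
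\[
\mathrm{Bias}=\sup_y\big|\Pr\{Q_{Y_1\mid A=0,L}\circ F_{Y_0\mid A=0,L}(Y_0)\le y\mid A=1\}-\Pr(Y_1\le y\mid A=1)\big| .
\]

\begin{corollary}[Undetectable Bias]\label{cor:bias}
Consider $\cS$ with $K=K_{N,m}$, or $\cC$ with $q<\infty$, $K=K_n$ and $n$ large. For each $\varepsilon\in(0,1)$ there is $c>0$ such that every test of $\Delta=0$ against $\mathrm{Bias}\ge cK^{-s}$ has worst-case error probabilities summing to at least $1-\varepsilon$.
\end{corollary}

With continuous covariates, $K_n^{-s}$ exceeds $n^{-1/2}$ by a power of $n$ whenever $2\alpha(s-1)<p$. In that range no placebo test can rule out a bias much larger than a parametric standard error. For $s=1$ this holds however smooth the dependence on the covariates is.

\section{Discussion}

The identifying assumptions of CiC do not guarantee that the model can be checked as accurately as parallel trends. What decides this is the smoothness of selection across outcome ranks, relative to the number of comparable units. In the continuous design with $\alpha>p/4$, the Lipschitz case $s=2$ is on the favorable side of the threshold. With strata of bounded size, no finite $s$ suffices. The estimator $\hat\Delta$ also gives an upper confidence bound for the pre-treatment violation, which is the input needed for a sensitivity analysis in the style of \citet{rambachan2023}.

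Some questions remain open. We have not determined the rate when $s>1$ and $\alpha\le p/4$, or the exact subpolynomial factor when $q=\infty$. The tuning and critical value in Theorem~\ref{thm:cont} depend on the smoothness class, whereas the level in Theorem~\ref{thm:strata} does not. Both procedures split the sample to simplify the analysis, and we have not studied their numerical performance.

\begin{thebibliography}{99}\small
\bibitem[Athey and Imbens(2006)]{athey2006} S. Athey and G. W. Imbens. Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica}, 74:431--497, 2006.
\bibitem[Boas(1954)]{boas1954} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem[Chhor et~al.(2026)]{chhor2026} J. Chhor, X. D'Haultf{\oe}uille, J. L'Hour and M. Mugnier. Asymptotic properties of empirical quantile-based estimators. arXiv:2607.00219, 2026.
\bibitem[Derriennic(1981)]{derriennic1981} M. M. Derriennic. Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es. \emph{J. Approx. Theory}, 31:325--343, 1981.
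\bibitem[Guerre and Lavergne(2002)]{guerre2002} E. Guerre and P. Lavergne. Optimal minimax rates for nonparametric specification testing in regression models. \emph{Econometric Theory}, 18:1139--1171, 2002.
\bibitem[Han et~al.(2020)]{han2020} Y. Han, J. Jiao and R. Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probab. Theory Related Fields}, 177:1243--1294, 2020.
\bibitem[Hounyo(2026)]{hounyo2026} U. Hounyo. Probability-feasible historical transport: sharp bounds and falsification tests for distributional pre-trend designs. arXiv:2611.29632, 2026.
\bibitem[Ingster and Suslina(2003)]{ingster2003} Y. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem[Lepski et~al.(1999)]{lepski1999} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.
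\bibitem[Melly and Santangelo(2015)]{melly2015} B. Melly and G. Santangelo. The changes-in-changes model with covariates. Working paper, University of Bern, 2015.
\bibitem[Newey and Robins(2018)]{newey2018} W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.
\bibitem[Neykov et~al.(2021)]{neykov2021} M. Neykov, S. Balakrishnan and L. Wasserman. Minimax optimal conditional independence testing. \emph{Ann. Statist.}, 49:2151--2177, 2021.
\bibitem[Rambachan and Roth(2023)]{rambachan2023} A. Rambachan and J. Roth. A more credible approach to parallel trends. \emph{Rev. Econ. Stud.}, 90:2555--2591, 2023.
\bibitem[Rivkin et~al.(2025)]{rivkin2025} J. Rivkin, G. Valiant and P. Valiant. A generalized trace reconstruction problem: recovering a string of probabilities. In \emph{Proc. STOC}, 2025.
\bibitem[Roth(2022)]{roth2022} J. Roth. Pretest with caution: event-study estimates after testing for parallel trends. \emph{AER: Insights}, 4:305--322, 2022.
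\bibitem[Schindl et~al.(2026)]{schindl2026} K. Schindl, J. Fry, F. Gunsilius and L. Wasserman. Parallel trends as a spectrum. arXiv:2610.31978, 2026.
\bibitem[Sofer et~al.(2016)]{sofer2016} T. Sofer, D. B. Richardson, E. Colicino, J. Schwartz and E. J. Tchetgen Tchetgen. On negative outcome control of unobserved confounding as a generalization of difference-in-differences. \emph{Statist. Sci.}, 31:348--361, 2016.
\bibitem[Sun and Tchetgen~Tchetgen(2025)]{sun2025} J. Sun and E. J. Tchetgen Tchetgen. On a debiased and semiparametric efficient changes-in-changes estimator. arXiv:2507.07228, 2025.
\bibitem[Tian et~al.(2017)]{tian2017} K. Tian, W. Kong and G. Valiant. Learning populations of parameters. In \emph{Proc. NeurIPS}, 2017.
\bibitem[Vinayak et~al.(2019)]{vinayak2019} R. K. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. In \emph{Proc. ICML}, 2019.
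\bibitem[Widrow(1956)]{widrow1956} B. Widrow. A study of rough amplitude quantization by means of Nyquist sampling theory. \emph{IRE Trans. Circuit Theory}, 3:266--276, 1956.
\bibitem[Wied(2026)]{wied2026} D. Wied. A synthetic control approach to conditional distributional treatment effects. arXiv:2606.09625, 2026.
\end{thebibliography}

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{section}{0}\setcounter{lemma}{0}\setcounter{equation}{0}

\section*{Supplementary Material}
\section{Proofs}\label{app}

\subsection{Lemma \ref{lem:null}}

\begin{proof}
Condition on $L$ throughout.

(a) By Bayes' rule, the law of $U$ among the treated has density at most $\delta_0^{-2}$ relative to its law among controls. Conditional independence passes this bound to $Y_t$, and hence to $V_t$. This is the Lipschitz claim.

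Under (c), $\gamma(Y_0)$ and $Y_1$ have the same law within each group. The events $\{Y_0\le y\}$ and $\{\gamma(Y_0)\le\gamma(y)\}$ differ only within the null event $\{\gamma(Y_0)=\gamma(y)\}$. So $F_{Y_1\mid A=0}\{\gamma(Y_0)\}=V_0$. Among the treated, the left side has the law of $V_1$.

(b) The density of $(V_0,V_1)$ is $f_0=1$ among controls and $f_1=R_0'\otimes R_0'\in[\frac14,\frac94]$ among the treated. The functions $g_a=(5f_a-f_{1-a})/4$ are positive symmetric densities, and $f_a=\frac56g_a+\frac16g_{1-a}$. Let $U=A$ with probability $\frac56$ and $U=1-A$ otherwise. Draw $(V_0,V_1)$ from $g_U$ and put $Y_t=Q_{Y_t\mid A=0}(V_t)$. This reproduces the observed law and satisfies Assumption~\ref{as:bridge}(a,b). Symmetry of $g_U$ gives (c), with $\gamma=Q_{Y_1\mid A=0}\circ F_{Y_0\mid A=0}$.
\end{proof}

\subsection{Lemma \ref{lem:parity}}

\begin{proof}
Both densities are holomorphic on $|\operatorname{Im}z|<2$ and satisfy $|\kappa(x+z)|\le C\kappa(x)$ for real $x$ and $|z|\le1$. For \eqref{eq:kappa}, note that the numerator vanishes at $\pm\ii$ and that $\kappa(x)\asymp(1+x^2)^{-1}$. Cauchy's estimate gives
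\begin{equation}\label{eq:der}
|\kappa^{(\nu)}(x+z)|\le C_\nu\,\kappa(x)\qquad(|z|\le\tfrac12,\ \nu\ge0).
\end{equation}

(a) Since $\mathrm d/\mathrm du=\kappa(z)^{-1}\mathrm d/\mathrm dz$, the $\nu$th derivative in $u$ of $\kappa(z)^{\bar s}\sin(\Omega z+\Omega\zeta)$ is $O\{\Omega^\nu\kappa(z)^{\bar s-\nu}\}=O(\Omega^\nu)$ for $\nu\le\bar s$. Interpolation bounds its $C^s$ norm by $C\Omega^s$. In particular $\Phi_{\eta,\zeta}$ is a distribution function for small $\eta$. For odd $j$,
\[
\|R_1-R_0\|_{L^2}^2=4\eta^2\Omega^{-2s}\int\kappa(z)^{2\bar s+1}\sin^2(\Omega z)\dd z .
\]
The integral is positive, is continuous in $\Omega\ge1$, and has a positive limit as $\Omega\to\infty$.

(b) Let $f_\eta(x;\zeta)$ be the density of $\Phi_{\eta,\zeta}$. For real $\zeta$ it is at least $\kappa(x-\zeta)/2$. By \eqref{eq:der} and $\Omega^{1-s}\le1$, for $|\tau|\le\frac12$ we can write $f_\eta(x;\zeta+\ii\tau)=f_\eta(x;\zeta)\{1+g(x)\}$ with $|g|\le C|\tau|$. The identity $\int f_\eta\dd x=1$ extends to complex shifts by analyticity, so $\int f_\eta(x;\zeta)g(x)\dd x=0$. Since $|1+g|\le1+\operatorname{Re}g+|g|^2/2$, we get $\int|f_\eta(x;\zeta+\ii\tau)|\dd x\le1+C\tau^2$. Hence the likelihood $\mathcal L(\mathbf x;\zeta)=\prod_if_{\eta_i}(x_i;\chi_i\zeta)$ satisfies
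\begin{equation}\label{eq:L1}
\int|\mathcal L(\mathbf x;\zeta+\ii\tau)|\dd\mathbf x\le e^{Cm'\tau^2}.
\end{equation}

For fixed $\mathbf x$, the function $\psi(v)=\beta(v)\mathcal L(\mathbf x;\pi v/\Omega)$ is Schwartz. By Poisson summation, the difference of the two mixture densities is
\begin{equation}\label{eq:poisson}
2\sum_{j\in\mathbb Z}(-1)^j\psi(j)=2\sum_{\nu\text{ odd}}\int\psi(v)e^{\ii\pi\nu v}\dd v .
\end{equation}
The density $\beta$ extends to an entire function of exponential type at most $\pi/2$, which decays rapidly in horizontal strips. For such a function the Plancherel--P\'olya inequality gives $\int|\beta(v+\ii y)|\dd v\le e^{\pi|y|/2}\int|\beta(v)|\dd v$ \citep[Section~6.7]{boas1954}. In the $\nu$th integral, move the contour to $\operatorname{Im}v=\operatorname{sign}(\nu)\,\Omega\tau/\pi$ with $0<\tau\le\frac12$. Then take absolute values and integrate over $\mathbf x$. By \eqref{eq:L1}, the $L^1$ norm of \eqref{eq:poisson} is at most
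\[
2\sum_{\nu\text{ odd}}\exp\{-(|\nu|-\tfrac12)\Omega\tau+Cm'\tau^2\}.
\]
Take $\tau=\min\{\frac12,\Omega/(4Cm')\}$. If $\Omega\tau\ge1$, the sum is $O(e^{-\Omega\tau/4})$. Otherwise the claimed bound is trivial.

(c) The Fourier transform of \eqref{eq:kappa} is proportional to $2\cosh(1)e^{-|\omega|}-e^{-|\omega-1|}-e^{-|\omega+1|}$, which vanishes for $|\omega|\ge1$. As a function of $\zeta$, each factor of $\mathcal L$ therefore has spectrum in $[-\bar s,\bar s]$. So the spectrum of $\psi$ lies in $|\omega|\le\pi/2+\pi\bar sm'/\Omega<\pi$, and every term on the right of \eqref{eq:poisson} is zero.
\end{proof}

\subsection{Lemma \ref{lem:quad}}

Let $X$ be a square-integrable element of a real Hilbert space, with mean $\mu$ and covariance operator $\Sigma$. Write $\Var X=\operatorname{tr}\Sigma$ and $\tn X=(\operatorname{tr}\Sigma^2)^{1/4}$. Complex spaces are regarded as real ones.

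\begin{lemma}\label{lem:quad}
\begin{enumerate}[label=(\alph*)]
\item $\tn\cdot$ satisfies the triangle inequality. If $X$ has uncorrelated components $X_Q$ in orthogonal subspaces, then $\tn X^4\le\sum_Q(\Var X_Q)^2$.
\item Let $X'$ be an independent copy of $X$ and $T=\ip X{X'}$. Then $\E T=\|\mu\|^2$,
\[
\Var T\le\tn X^4+2\tn X^2\|\mu\|^2,\qquad \E\big|\sqrt{\max(T,0)}-\|\mu\|\big|\le2\tn X .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) $\tn X$ is the Schatten 4-norm of the operator $x\mapsto\ip{X-\mu}x$ into the square-integrable random variables. This operator is linear in $X$. With uncorrelated components, $\Sigma$ is block diagonal, and each block satisfies $\operatorname{tr}\Sigma_Q^2\le(\operatorname{tr}\Sigma_Q)^2$.

(b) Expansion gives $\Var T=\operatorname{tr}\Sigma^2+2\ip\mu{\Sigma\mu}$. The error of the square root is at most $|T-\E T|^{1/2}$, and also at most $|T-\E T|/\|\mu\|$. Use the first bound if $\|\mu\|\le\tn X$ and the second otherwise.
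\end{proof}

\subsection{Theorem \ref{thm:strata}}

\begin{proof}
Write $K=K_{N,m}$ and $\sigma=\min(s-1,\frac12)$. If $r=0$, then $\rho_{N,m}$ is bounded below and (a), (b) are trivial. So assume $r\ge1$. Then $r\ge m/(8b)$, and $k_*\le r/2$ for small $c_0$.

(I) \emph{Level.} The law of $S$ depends only on the confounding curve of its block. If $\Delta=0$, each $X_l$ is thus a difference of two independent, identically distributed functions. Hence $T$ is symmetric and $\Pr(T>0)\le\frac12$. The $b$ runs are independent, which proves (a).

(II) \emph{Unbiasedness.} Consider a block with curve $R$, and let $U_1<\dots<U_r$ be the ordered ranks $V_t$ of its controls. Define $B:\R^r\to L^2[0,1]$ by $Bz=\sum_jz_jb_j$. Since $U_j$ has density $rb_j$,
\[
\E S_j=\E R(U_j)=(B^*R)_j,\qquad\text{so}\qquad\E\ip S{z_k}=\ip R{P_k}.
\]
The operator $BB^*$ is the Bernstein--Durrmeyer operator of degree $r-1$. By \citet{derriennic1981},
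\[
BB^*P_k=\lambda_kP_k,\qquad\lambda_k=\prod_{i=1}^k\frac{r-i}{r+i}\qquad(0\le k<r).
\]
As $B$ is injective, $z_k=B^*P_k/\lambda_k$. So the $z_k$ form an orthogonal basis with $\|z_k\|^2=1/\lambda_k$. For $k\le r/2$ we have $k^2/r\le\log(1/\lambda_k)\le4k^2/r$.

(III) \emph{Variance.} Let $Z=S-\E S$. Conditioning on the controls gives $\Var S_j\le1/r+M^2\Var U_j$. Hence
\begin{equation}\label{eq:low}
\sum_k\lambda_k\E\ip Z{z_k}^2=\E\|Z\|^2\lesssim r^{-1}.
\end{equation}
We claim that the high frequencies carry less noise:
\begin{equation}\label{eq:high}
\sum_k(1-\lambda_k)\lambda_k\E\ip Z{z_k}^2=\E(\|Z\|^2-\|BZ\|^2)\lesssim r^{-1-\sigma}.
\end{equation}
For $\sigma=0$ this follows from \eqref{eq:low}, so let $\sigma>0$. Independently of the data, draw $u$ uniformly and then $I-1,I'-1$ independently from Binomial$(r-1,u)$. Then $I$ is uniform on $\{1,\dots,r\}$, and the middle expression in \eqref{eq:high} equals $\frac12\E(Z_I-Z_{I'})^2$.

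Fix $j<j'$, and put $g=j'-j$ and $\Xi=U_{j'}-U_j$. Beta moments give $\E\Xi\le g/r$, $\Var\Xi\le g/r^2$, $\E\Xi^4\lesssim(g/r)^4$ and $\E|U_j-j/r|^4\lesssim r^{-2}$. Given the controls, $S_{j'}-S_j$ has variance at most $M\Xi/r$ and mean
\[
R(U_{j'})-R(U_j)=R'(j/r)\,\Xi+O\{\Xi\,(|U_j-j/r|+\Xi)^\sigma\}.
\]
By Cauchy--Schwarz,
\[
\E(Z_{j'}-Z_j)^2\lesssim g/r^2+(g/r)^2(r^{-1/2}+g/r)^{2\sigma}.
\]
Since $\E|I-I'|^3\lesssim r^{3/2}$, averaging gives $O(r^{-3/2}+r^{-1-\sigma})$. This proves \eqref{eq:high}.

Use \eqref{eq:low} for $k\le\sqrt r$. Use \eqref{eq:high} for $k>\sqrt r$, where $1-\lambda_k\ge1-e^{-1}$. We obtain
\begin{equation}\label{eq:v}
\sum_{k\le k_*}\lambda_k^{-1}\Var\ip S{z_k}\ \lesssim\ v:=r^{-1}+r^{-1-\sigma}e^{8k_*^2/r}.
\end{equation}
Here $e^{8k_*^2/r}\le(eN)^{c_1}$ with $c_1=64bc_0^2$. For small $c_0$ it follows that
\begin{equation}\label{eq:v2}
v\lesssim m^{-1}+N^{1/2}K^{-2s}.
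\end{equation}
Indeed, for $s=1$ this holds when $c_1\le\frac14$, because $K^2\le m\log eN$. For $s>1$, require $c_1(1+2s/\sigma)\le\frac12$. If $N^{c_1}\le m^\sigma$, then $v\lesssim m^{-1}$. Otherwise $K\le m\le N^{c_1/\sigma}$, and so $N^{c_1}\le N^{1/2}K^{-2s}$.(IV) \emph{Power.} Give $X=(X_l)_l$ the squared norm $N^{-1}\sum_l\|X_l\|^2_{L^2}$. Lemma~\ref{lem:quad}(a) and \eqref{eq:v}--\eqref{eq:v2} give $\tn X\lesssim v^{1/2}N^{-1/4}\lesssim\rho_{N,m}$. The mean $\mu$ is the projection of $R_1-R_0$ onto polynomials of degree $k_*$. By Jackson's theorem, $|\|\mu\|-\Delta|\lesssim(k_*+1)^{-s}\lesssim K^{-s}$. Lemma~\ref{lem:quad}(b) now gives the risk bound. If $\Delta\ge C\rho_{N,m}$ with $C$ large, Chebyshev's inequality gives $\Pr(T\le0)\le\varepsilon/b$. This proves (b). Using $\varepsilon/2$ in (a) and (b) gives the upper bound on $\mathcal E$.

(V) \emph{Lower bounds.} Suppose two priors are supported on the null and on the alternative. Then $\mathcal E$ is at least one minus the total variation distance between the two laws of the data. It suffices to treat the two terms of $\rho_{N,m}$ separately.

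For the first term, let all outcomes be independent uniforms under the null. Under the alternative, give the treated $Y_1$ in stratum $l$ the density $1+\eta e_l\sqrt2\cos(\pi y)$, with independent random signs $e_l$. For small $\eta$ these laws belong to $\cS$, and $\Delta=\eta/\pi$. One plus the chi-squared divergence is
\[
\Big\{\frac{(1+\eta^2)^m+(1-\eta^2)^m}2\Big\}^N\le\cosh(m\eta^2)^N\le e^{Nm^2\eta^4/2}.
\]
This is close to one for $\eta=cm^{-1/2}N^{-1/4}$ with $c$ small.

For the second term, use Example~\ref{eg:parity} in each stratum, with density \eqref{eq:kappa}, $\eta=\eta_0$ and $\Omega=C_2K$, where $C_2>4\bar s$ is large. Draw the integers $j_l$ independently, either all from the even prior or all from the odd prior. By Lemma~\ref{lem:parity}(a), all resulting laws belong to $\cS$. They have $\Delta=0$ in the first case and $\Delta\ge cK^{-s}$ in the second. The period-$0$ data have a fixed law and are independent of the rest.

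If $\log eN\le m$, Lemma~\ref{lem:parity}(b) with $m'=2m$ bounds the total variation distance by $CN\exp(-cC_2\log eN)$. This is at most $\varepsilon$ for large $C_2$. If $\log eN>m$, then $\Omega=C_2m$, and the distance is zero by Lemma~\ref{lem:parity}(c). This proves (c). Taking $\Omega=5\bar sm$ for every $N$ proves (d).
\end{proof}

\subsection{Theorem \ref{thm:att}}

\begin{proof}
Keep the notation of the preceding proof, with $b=1$. Write $u_l(y)=F_{Y_1\mid A=0,L=l}(y)$. Then
\begin{equation}\label{eq:theta}
\theta=\frac1N\sum_l\Big[\E(Y_1\mid A=1,L=l)-1+\int_0^1R_0\{u_l(y),l\}\dd y\Big]=\frac1N\sum_l\int_0^1(R_0-R_1)\{u_l(y),l\}\dd y .
\end{equation}

(I) \emph{Upper bound.} We may assume $r\ge1$. Sample means estimate the average of the treated means with error $O\{(Nm)^{-1/2}\}$. In stratum $l$, compute $S$ from a period-$0$ block. Take $r-1$ further controls, and let $I(y)-1$ count those with $Y_1\le y$. Put
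\[
\hat H_l(y)=\sum_{k\le k_*}\ip S{z_k}\,z_k\{I(y)\}.
\]
The law of $\hat H_l(y)$ depends on $y$ only through $u=u_l(y)$. Its mean is $\sum_{k\le k_*}r_kP_k(u)$, where $r_k=\ip{R_0}{P_k}$. When $u$ is uniform, so is $I$. Orthogonality of the $z_k$ therefore gives
\[
\int_0^1\Var\hat H_l\dd u=\sum_{k\le k_*}\lambda_k^{-1}\Var\ip S{z_k}+\sum_{k\le k_*}r_k^2(\lambda_k^{-1}-1).
\]
The first sum is $O(v)$ by \eqref{eq:v}. In the second, the terms with $k\le\sqrt r$ contribute $O(r^{-1})$, because $\lambda_k^{-1}-1\lesssim k^2/r$ and $\sum_kk(k+1)r_k^2\le\int u(1-u)(R_0')^2\dd u$. The other terms contribute $O(r^{-s}e^{4k_*^2/r})$ by Jackson's theorem. So the total is $O(v)$.

Since $\mathrm dy\le M_l\,\mathrm du$, the statistic $\int_0^1\hat H_l\dd y$ estimates the first integral in \eqref{eq:theta} with bias $O(M_lK^{-s})$ and variance $O(M_lv)$. The average over strata has error $O(K^{-s}+\sqrt{v/N})$. Now apply \eqref{eq:v2}.

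(II) \emph{Lower bound.} Compare independent uniform outcomes with the law in which every treated $Y_1$ has density $1+\eta\sqrt2\cos(\pi y)$, where $\eta=c(Nm)^{-1/2}$. The chi-squared divergence is small and the values of $\theta$ differ by a constant multiple of $\eta$. This gives the first term.

For the second term, use the even and odd priors of step (V) above, with shifts $\zeta_l=\pi j_l/\Omega$. Map the outcomes to $[0,1]$ by
\[
x\mapsto\int_{-\infty}^x\kappa(z)\{1+\tfrac12\sin(\Omega z)\}\dd z .
\]
This map is known and increasing, so it changes neither the curves nor the total variation distance. By \eqref{eq:der} and $\kappa\asymp(1+x^2)^{-1}$, we may take
\[
M_l=\tfrac32\sup_x\frac{\kappa(x)}{\kappa(x-\zeta_l)}\le\tfrac32+C(|\zeta_l|+\zeta_l^2).
\]
The mean of $N^{-1}\sum_l(|\zeta_l|+\zeta_l^2)$ is $O(1/C_2)$. So for large $C_2$, with probability at least $0.99$ under either prior, the law is in $\cS'$ and at least half of the strata have $|\zeta_l|\le1$. Condition both priors on this event.

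Under the even prior $\theta=0$. Under the odd prior, \eqref{eq:bias} and \eqref{eq:theta} show that stratum $l$ contributes
\[
-2\eta_0\Omega^{-s}\int\kappa(x-\zeta_l)^{\bar s}\kappa(x)\{\sin\Omega x+\tfrac12\sin^2\Omega x\}\dd x=-\tfrac12\eta_0\Omega^{-s}\int\kappa(x-\zeta_l)^{\bar s}\kappa(x)\dd x .
\]
The oscillating terms vanish because $\Omega>\bar s+1$. Thus $\theta\le-cK^{-s}$. The two laws of the data are within total variation $\frac12$, so every estimator has maximal risk at least a constant multiple of $K^{-s}$.

All these laws come from the causal model. To see this, give the treated an untreated period-$1$ outcome with curve $R_0$, apply Lemma~\ref{lem:null}(b), and regard their observed $Y_1$ as the treated potential outcome.
\end{proof}

\subsection{Lemma \ref{lem:fourier}}

For $f\in L^2[-\Lambda,\Lambda]$ write $\hat f_k=\int e^{\ii\omega_kv}f(v)\dd v$. The functions $e^{\pm\ii\omega_kv}$, $k\ge1$, form an orthogonal basis. So $\|f\|_2^2=\Lambda^{-1}\sum_{k\ge1}|\hat f_k|^2$ for real $f$.

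Let $0<\sigma\le\frac12$. Call a pair $(F,G)$ of functions on $[0,1]$ \emph{regular} if both vanish at $0$, both have $C^{1+\sigma}$ norm at most $C$, $F'\ge1/C$ and $F(1)<\Lambda$. Regular pairs form a convex set.

\begin{lemma}\label{lem:fourier}
Let $\Theta=(F,G)$ and $\bar\Theta=(\bar F,\bar G)$ be regular, let $\delta=\|\Theta-\bar\Theta\|_\infty$, and let $J\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For every $z\in[0,1]$ and every real function $g$,
\[
\sum_{k\ge J}\Big|\int_z^1e^{\ii\omega_k\bar F}g\dd y\Big|^2\lesssim\min\{\|g\|_\infty^2,\ J^{-2\sigma}\|g\|_{C^\sigma}^2\}.
\]
\item The corrected coefficients
\[
\tilde c_k(\Theta,\bar\Theta)=\frac1{\omega_k}\int e^{\ii\omega_k\bar F}\dd G+\ii\int e^{\ii\omega_k\bar F}(F-\bar F)\dd\bar G
\]
satisfy $\big\{\sum_{k\ge J}|\tilde c_k(\Theta,\bar\Theta)-c_k(\Theta)|^2\big\}^{1/2}\lesssim J^{-\sigma}\delta+\delta^{3/2}$.
\end{enumerate}
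\end{lemma}

\begin{proof}
(a) Suppose $f$ is $C^\sigma$ on an interval and zero outside it. A translation by $\tau\le1$ changes $f$ by $O\{(\tau^\sigma+\tau^{1/2})\|f\|_{C^\sigma}\}$ in $L^2$. The same is true of its antiperiodic extension. Apply Parseval's identity to this difference, taking $\tau$ to be a small multiple of the inverse frequency on each dyadic band. Summing over bands gives
\begin{equation}\label{eq:tail}
\sum_{k\ge J}|\hat f_k|^2\lesssim J^{-2\sigma}\|f\|_{C^\sigma}^2 .
\end{equation}
Part (a) follows from Parseval's identity and \eqref{eq:tail} after the substitution $v=\bar F(y)$.

(b) Put $(\phi,\psi)=\Theta-\bar\Theta$ and $(F_\tau,G_\tau)=\bar\Theta+\tau(\phi,\psi)$ for $\tau\in[0,1]$. Define
\[
\phi_\tau=\phi\circ F_\tau^{-1},\quad\psi_\tau=\psi\circ F_\tau^{-1},\quad e_\tau=(G_\tau'/F_\tau')\circ F_\tau^{-1},\quad D_\tau=\psi_\tau-e_\tau\phi_\tau .
\]
Differentiation and integration by parts give
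\begin{equation}\label{eq:cdot}
\dot c_k(\tau):=\frac{\mathrm d}{\mathrm d\tau}c_k(F_\tau,G_\tau)=\frac{\psi(1)}{\omega_k}e^{\ii\omega_kF_\tau(1)}-\ii\int_0^{F_\tau(1)}e^{\ii\omega_kv}D_\tau(v)\dd v .
\end{equation}
Also $\tilde c_k=c_k(\bar\Theta)+\dot c_k(0)$, so $c_k(\Theta)-\tilde c_k=\int_0^1\{\dot c_k(\tau)-\dot c_k(0)\}\dd\tau$.

Let $\mathcal I=[0,\min\{F(1),\bar F(1)\}]$. The boundary terms in $\dot c_k(\tau)-\dot c_k(0)$ combine to $\ii\psi(1)\int_{\bar F(1)}^{F_\tau(1)}e^{\ii\omega_kv}\dd v$. This term and the integrals outside $\mathcal I$ are Fourier coefficients of functions of size $O(\delta)$ on an interval of length at most $\delta$. They contribute $O(\delta^{3/2})$. By \eqref{eq:tail}, it remains to show that $\|D_\tau-D_0\|_{C^\sigma(\mathcal I)}\lesssim\delta$.

Put $\vartheta=\sigma/(1+\sigma)$. Interpolation between the sup norm and $C^{1+\sigma}$ gives
\[
\|\phi'\|_\infty+\|\psi'\|_\infty\lesssim\delta^\vartheta,\qquad\|\phi_\tau\|_{C^\sigma}\lesssim\delta^{1-\vartheta}.
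\]
Call $g$ \emph{small} if $\|g\|_{C^\sigma}\lesssim1$ and $\|g\|_\infty\lesssim\delta^\vartheta$. For small $g$,
\[
\|g\phi_\tau\|_{C^\sigma}\le\|g\|_{C^\sigma}\|\phi_\tau\|_\infty+\|g\|_\infty\|\phi_\tau\|_{C^\sigma}\lesssim\delta .
\]
Now $\partial_\tau\psi_\tau=-\{(\psi'/F_\tau')\circ F_\tau^{-1}\}\phi_\tau$, and the factor in braces is small. Hence $\|\psi_\tau-\psi_0\|_{C^\sigma}\lesssim\delta$. In the same way $\|\phi_\tau-\phi_0\|_{C^\sigma}\lesssim\delta$. Finally $e_\tau-e_0$ is small, since $|F_\tau^{-1}-\bar F^{-1}|\lesssim\delta$ on $\mathcal I$ gives $|e_\tau-e_0|\lesssim\delta^\vartheta+\delta^\sigma$. The identity
\[
D_\tau-D_0=(\psi_\tau-\psi_0)-e_0(\phi_\tau-\phi_0)-(e_\tau-e_0)\phi_\tau
\]
completes the proof.
\end{proof}

\subsection{Theorem \ref{thm:cont}}

\begin{proof}[Proof of part (a)]
The Poisson sizes total more than $n$ with probability at most $e^{-cn}$, and $\tilde\Delta$ is bounded. We may therefore analyze six independent Poisson samples. Put
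\[
\sigma=\min\{s-1,\ p/(4\alpha+p)\}.
\]
Then $K_n^{-1-\sigma}\lesssim\rho_n$ and $\sigma<p/(4\alpha)$. If $s>1$, the condition $\alpha>p/4$ gives $0<\sigma<\frac12<2\alpha/p$. We work in the Hilbert space with squared norm $\Lambda^{-1}\int\sum_k|X_k(l)|^2\dd l$. By Lemma~\ref{lem:quad} and \eqref{eq:parseval}, it suffices to show that $\E X$ is within $O(\rho_n)$ of $\{c_k(\Theta_1)-c_k(\Theta_0)\}_{k\ge1}$ and that $\tn X\lesssim\rho_n$.

(I) \emph{Projections.} Fix a period and a band $J$. Write $\Theta^\circ=\Pi_{h_\circ}\Theta$ and $\bar\Theta=(\bar F,\bar G)=\Pi_{h_J}\Theta$. Put $\delta_\circ(l)=\|\Theta^\circ-\Theta\|_\infty$ and $\delta_J(l)=\|\Theta^\circ-\bar\Theta\|_\infty$, with suprema over $y$. Then
\[
\|\delta_\circ\|_{L^4}\lesssim h_\circ^\alpha,\qquad\|\delta_J\|_{L^4}\lesssim h_J^\alpha .
\]
The kernel bound shows that the projected pairs have bounded $C^s$ norm in $y$.

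Suppose $s>1$. Equivalence of norms on polynomials gives $\sup_{y,l}|(\Pi_{h/2}-\Pi_h)F|\lesssim h^{\alpha-p/4}$. Summing over dyadic scales gives the same bound for $\sup_y|F-\Pi_hF|$ at almost every $l$. By interpolation, $\partial_y\Pi_hF\ge1/(2M)$ for small $h$. So for large $n$ the pairs $\Theta$, $\Theta^\circ$ and $\bar\Theta$ are regular at almost every $l$.

(II) \emph{Poisson identities.} For a Poisson sample of mean size $n'$ and bounded $f$, we have $\E\prod_i\{1+f(W_i)\}=\exp\{n'\E f(W)\}$ and $\Var\sum_if(W_i)=n'\E|f(W)|^2$. Hence
\begin{equation}\label{eq:E}
\E\hat E_k(y)=e^{\ii\omega_k\bar F(y)},\qquad
\E\hat E_k(y)\overline{\hat E_k(y')}=e^{\ii\omega_k\{\bar F(y)-\bar F(y')\}}\,e^{\omega_k^2V(y\wedge y')},
\end{equation}
where $V(y)=\E\{(1-A)\Pi_{h_J}(l,L)^2\Ind(Y\le y)\}/n'$. The function $V$ is continuous and nondecreasing, with $V(0)=0$ and $V(1)\lesssim1/(nh_J^p)$. Also $\hat F$ has covariance $V(y\wedge y')$.

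The treated and control parts of a Poisson sample are independent. So $\hat F^\circ,\hat G^\circ,\hat F,\hat G,\hat E_k$ are independent, and
\[
\E\hat c_k=\tilde c_k(\Theta^\circ,\bar\Theta).
\]
This equals $c_k(\Theta^\circ)$ if $h_J=h_\circ$.

(III) \emph{Bias.} For a pair $\Theta=(F,G)$ let $\mathcal R_\Theta(v)=\int\Ind\{F\le v\}\dd G$. Its $k$th Fourier coefficient is $\ii c_k(\Theta)+G(1)e^{\ii\omega_k\Lambda}/(\ii\omega_k)$. The last term cancels between the periods, both before and after projection. For the true pairs, $\mathcal R_{\Theta_1}-\mathcal R_{\Theta_0}$ equals $w_1(R_1-R_0)(v/w_0)$ on $[0,w_0]$ and vanishes elsewhere. This proves \eqref{eq:parseval}. There are three errors to bound.

First, since $F'\ge1/M$ and $G^\circ$ is Lipschitz,
\[
|\mathcal R_{\Theta^\circ}(v)-\mathcal R_\Theta(v)|\le C\operatorname{Leb}\{y:|F(y)-v|\le\delta_\circ\}+\delta_\circ\lesssim\delta_\circ .
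\]
So replacing $\Theta_t$ by $\Theta_t^\circ$ costs $O(h_\circ^\alpha)=O(\rho_n)$.

Second, Lemma~\ref{lem:fourier}(a) bounds the cost of dropping the frequencies $k\ge2J_*$ by $O(K_n^{-1-\sigma})$. When $s=1$, Parseval's identity gives the same bound, because $F$ is bi-Lipschitz.

Third, bands with $h_J>h_\circ$ occur only when $s>1$. By Lemma~\ref{lem:fourier}(b), their total error is at most a constant times
\[
\sum_J\big(J^{-\sigma}\bar h_J^\alpha+\bar h_J^{3\alpha/2}\big)\lesssim K_n^{-1-\sigma}+K_n^{-3/2}\lesssim\rho_n .
\]
The last band dominates because $\bar h_J^\alpha\asymp\{J^2/(n\log2J)\}^{\alpha/p}$ and $2\alpha/p>\sigma$.

(IV) \emph{Variance at a point.} Put $m_J=nh_J^p$, $m_\circ=nh_\circ^p$ and $\Gamma_J=\exp(CJ^2/m_J)$. We absorb powers of $J^2/m_J$ into $\Gamma_J$ by enlarging $C$, which does not depend on $C_1$. Thus $\Gamma_J\le(2J)^{C/C_1}$.

Each term of $\hat c_k$ is a multiple of $\int\hat E_kZ\dd\tilde G$, where $(Z,\tilde G)$ is $(1,\hat G^\circ)$ or $(\hat F^\circ-\hat F,\hat G)$. Let $\tilde m$ be $m_\circ$ or $m_J$, respectively, and let $g=\partial_y\E\tilde G$. The process $Z$ has a mean $\bar Z$ and a covariance $V_Z(y\wedge y')$, with $V_Z$ nondecreasing. In the first case $\bar Z=1$ and $V_Z=0$. In the second, $|\bar Z|\le\delta_J$ and $V_Z\lesssim1/m_\circ$.

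Condition on $(\hat E_k,Z)$ and use \eqref{eq:E}. Write each kernel of the form $\Psi(y\wedge y')$ with $\Psi(0)=0$ as $\int\Ind(z\le y)\Ind(z\le y')\dd\Psi(z)$. This gives
\begin{align}
\Var\int\hat E_kZ\dd\tilde G\ \le\ &\frac{C\Gamma_J\{\|\bar Z\|_\infty^2+V_Z(1)\}}{\tilde m}
+\int\Big|\int_z^1e^{\ii\omega_k\bar F}\bar Zg\dd y\Big|^2\dd\big(e^{\omega_k^2V}\big)(z)\notag\\
&+\int\Big|\int_z^1e^{\ii\omega_k\bar F}g\dd y\Big|^2\dd\big(V_Ze^{\omega_k^2V}\big)(z).\label{eq:var}
\end{align}
For $k$ in band $J$, the two measures are dominated by those with $k=2J$. These have masses $O(\Gamma_JJ^2/m_J)$ and $O\{\Gamma_JV_Z(1)\}$.

Let $s>1$. Sum \eqref{eq:var} over the band and apply Lemma~\ref{lem:fourier}(a). The first term of $\hat c_k$, with its factor $\omega_k^{-1}$, contributes at most a constant times
\[
\Gamma_J\Big(\frac1{Jm_\circ}+\frac{J^{-2\sigma}}{m_J}\Big).
\]
The second term contributes at most a constant times
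\[
\Gamma_J\Big\{\frac J{m_J}\Big(\delta_J^2+\frac1{m_\circ}\Big)+\frac{J^2}{m_J}\delta_J^2+\frac{J^{-2\sigma}}{m_\circ}\Big\}.
\]
Since $J/m_J=J^{-1}(J^2/m_J)$, $m_J\ge m_\circ$ and $2\sigma\le1$, the vector $\hat c^J=(\hat c_k)_{J\le k<2J}$ satisfies
\begin{equation}\label{eq:point}
\Var\hat c^J(l)\lesssim\Gamma_J\{J^{-2\sigma}/m_\circ+\delta_J(l)^2\}.
\end{equation}
Let $\check c^J$ be the conditional expectation of $\hat c^J$ given subsamples 2 and 3. It is obtained by replacing $\hat F^\circ$ and $\hat G^\circ$ by their means. The same calculation bounds its variance by \eqref{eq:point} with $m_J$ in place of $m_\circ$.

Now let $s=1$. Only the first term of $\hat c_k$ is present, but $\bar F=F^\circ$ need not be monotone, so we need a substitute for Lemma~\ref{lem:fourier}(a). The preimage under $\bar F$ of an interval of length $1/J$ has measure $O(1/J+\delta_\circ)$. The Fej\'er kernel of order $4J$ has Fourier coefficients at least $\frac12$ for $|k|<2J$, and satisfies $0\le\mathrm{Fej}(x)\lesssim J\{1+J\operatorname{dist}(x,2\pi\mathbb Z)\}^{-2}$. As $g$ is bounded,
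\[
\sum_{k<2J}\Big|\int_z^1e^{\ii\omega_k\bar F}g\dd y\Big|^2\lesssim\iint\mathrm{Fej}\big[\pi\{\bar F(y)-\bar F(y')\}/\Lambda\big]\dd y\dd y'\lesssim1+J\delta_\circ .
\]
Hence $\Var\hat c^J(l)\lesssim\Gamma_J\{1+J\delta_\circ(l)\}/m_\circ$, where $J\|\delta_\circ\|_{L^2}\lesssim1$.

(V) \emph{Averaging over covariates.} Suppose a random function $\mathcal X$ of $l$ is uncorrelated across cubes of side $h$. Lemma~\ref{lem:quad}(a) and Cauchy--Schwarz give
\[
\tn{\mathcal X}^2\lesssim h^{p/2}\,\|\Var\mathcal X(\cdot)\|_{L^2}.
\]
The function $\check c^J$ is independent across cubes of side $h_J$. Given subsamples 2 and 3, the function $\hat c^J-\check c^J$ is centered and independent across cubes of side $h_\circ$, and its pointwise variance is at most that of $\hat c^J$. Note that $h^{p/2}/(nh^p)$ decreases in $h$ and that $h_J^\alpha\lesssim1/K_n$. Step (IV) therefore gives
\[
\tn{\hat c^J}\lesssim(2J)^{C/C_1}\big\{J^{-\sigma}(nh_\circ^{p/2})^{-1/2}+K_n^{-1-p/(4\alpha)}\big\}.
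\]
For $s=1$ this bound follows directly, since $\hat c^J$ is independent across cubes of side $h_\circ$.

Sum over bands and periods, with $C_1$ large. The second terms total $O(K_n^{-1-\sigma})$, because $\sigma<p/(4\alpha)$. For the first terms, $h_\circ^\alpha\asymp\rho_n\ge n^{-2\alpha/(4\alpha+p)}$ implies $(nh_\circ^{p/2})^{-1/2}\lesssim\rho_n$. If $\sigma>0$, the sum over $J$ converges once $C/C_1<\sigma$. If $\sigma=0$, then $\rho_n\asymp1/K_n$, so $(nh_\circ^{p/2})^{-1/2}\lesssim n^{-c}\rho_n$ with $c$ depending only on $\alpha$ and $p$. This absorbs the sum over $J$. Thus $\tn X\lesssim\rho_n$, which proves the risk bound. The statement about the test follows from Markov's inequality and $\tilde\Delta\asymp\Delta$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $L$ be uniform, let $A$ be an independent fair coin, and let the periods be independent given $(A,L)$. Divide $[0,1]^p$ into $N=h^{-p}$ dyadic cubes $Q$. Fix smooth functions $\chi,\chi^+$ with values in $[0,1]$ and compact support in $(0,1)^p$, such that $\chi\not\equiv0$ and $\chi^+=1$ on the support of $\chi$. Let $\chi_Q,\chi_Q^+$ be their rescalings to $Q$.

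We will use the following check of Assumption~\ref{as:cont}(b). Suppose that on each cube $Q$, every $l$-derivative of $H(y,l)-y/2$ of order $\nu\le\lceil\alpha\rceil+1$ is $O(d_Qh^{-\nu})$, uniformly in $y$. Then the approximation error at scale $h'$ is
\begin{equation}\label{eq:besov}
O\big[\|d\|_q\min\{1,(h'/h)^\alpha\}\big],\qquad\|d\|_q=\Big(N^{-1}\sum_Qd_Q^q\Big)^{1/q},
\end{equation}
with $\|d\|_\infty=\max_Qd_Q$. This follows from the kernel bound for $h'\ge h$ and from Taylor's theorem for $h'<h$. So the condition holds when $\|d\|_q\le ch^\alpha$.

(I) \emph{The classical term.} Under the null let all outcomes be uniform. Under the alternative, give the treated $Y_1$ the conditional density $1+\eta e_Q\chi_Q(l)\sqrt2\cos(\pi y)$ on $Q$, with independent random signs $e_Q$. Take $h\asymp n^{-2/(4\alpha+p)}$ and $\eta=ch^\alpha$. For small $c$ these laws belong to $\cC$, and $\Delta\asymp\eta$. With independent copies $e_Q'$ of the signs, one plus the chi-squared divergence is
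\[
\E\Big(1+\frac{\eta^2\|\chi\|_2^2}{2N}\sum_Qe_Qe_Q'\Big)^n\le\exp(Cn^2\eta^4/N).
\]
This is close to one for small $c$.

(II) \emph{The rank term.} Take $h\asymp(n\log n)^{-1/(2\alpha+p)}$. Put $\Omega=C_2h^{-\alpha}$ if $q<\infty$, and $\Omega=n^{\xi/2}h^{-\alpha}$ if $q=\infty$. On $Q$, use Example~\ref{eg:parity} with the logistic density and amplitude $\eta\chi_Q(l)$, where $\eta$ is a small constant. Let the period-$1$ shift be $\zeta(l)=\chi_Q^+(l)\pi j_Q/\Omega$. Map the outcomes to $[0,1]$ by $y=\Phi(x)$. Draw the $j_Q$ independently, either all from the even prior or all from the odd prior.

Where $\chi_Q=0$, both curves are the identity, whatever the shift. Where $\chi_Q>0$, the shift is exactly $\pi j_Q/\Omega$. So $R_0=R_1$ at every $l$ under the even prior. Under the odd prior, $\Delta\ge c\Omega^{-s}$ by Lemma~\ref{lem:parity}(a).

We check membership in $\cC$. The priors have all moments, so for each $\xi'>0$ we have $\max_Q|j_Q|\le n^{\xi'}$ with probability tending to one. In particular, the shifts tend to zero uniformly. The control distribution function is $y/\{y+(1-y)e^\zeta\}$, which then tends to the identity in $C^s$. The treated distribution function is its composition with \eqref{eq:curve}. This gives Assumption~\ref{as:cont}(a) for small $\eta$.

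At fixed $y$, the factor $\sin(\Omega x)$ in $\Phi_{\eta,\zeta}$ does not depend on $l$. So \eqref{eq:besov} applies with $d_Q=(1+|j_Q|)/\Omega$. If $q<\infty$ and $C_2$ is large, Markov's inequality gives $\|d\|_q\le ch^\alpha$ with probability at least $1-\varepsilon/8$. If $q=\infty$, the bound on $\max_Q|j_Q|$ gives the same. Conditioning each prior on these events changes it by at most $\varepsilon/4$ in total variation.

It remains to compare the unconditioned mixtures. The variables $(A_i,L_i,Y_{0,i})$ have the same law under both, and are independent of the $j_Q$. Condition on them. The number $m=nh^p$ grows polynomially, so with probability tending to one every cube contains at most $2m$ units. We have $\Omega^2/m\gtrsim C_2^2\log n$, and $\Omega$ grows polynomially. Apply Lemma~\ref{lem:parity}(b) in each cube. The total variation distance is at most
\[
o(1)+CN\exp\{-c\min(\Omega,\Omega^2/m)\},
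\]
which tends to zero for large $C_2$. Since $h^{-\alpha}\asymp K_n$, this proves the lower bound for the second term of $\rho_n$.
\end{proof}

\subsection{Corollary \ref{cor:bias}}

\begin{proof}
Use the even and odd priors from the proofs of Theorems~\ref{thm:strata} and~\ref{thm:cont}, and evaluate \eqref{eq:bias} at $x=\pi/(2\Omega)$. In the stratified design, the odd prior gives
\[
\mathrm{Bias}\ge2\eta_0\Omega^{-s}\,N^{-1}\sum_l\kappa(x-\zeta_l)^{\bar s}.
\]
For large $C_2$, at least half of the shifts have $|\zeta_l|\le1$ with probability as close to one as desired. On that event $\mathrm{Bias}\ge cK^{-s}$. In the continuous design the shifts tend to zero uniformly in probability, so the bias at $y=\Phi(x)$ has absolute value $\{2+o_P(1)\}\eta\,\Omega^{-s}\kappa(0)^{\bar s}\int\chi$. In both cases, condition the odd prior on $\mathrm{Bias}\ge cK^{-s}$ and apply the total variation bounds already proved.
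\end{proof}

\end{document}
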